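\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}
\title{The Sample Complexity of Private Distributed Learning under Arbitrary Heterogeneous Trust}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The users of a distributed learning system need not agree on which servers might collude. We determine how such disagreement affects the amount of data needed for learning. Each group of users names an arbitrary family of server coalitions and demands information-theoretic differential privacy against them. To every such trust structure we attach an explicit number $h\in\{1,2,\ldots,\infty\}$, its depth. We prove that, up to logarithmic factors, selecting a nearly best one of $d$ hypotheses takes $1/\alpha^2+d^{1/(2h)}/(\alpha\epsilon)$ users per group, where $\alpha$ is the accuracy and $\epsilon$ the privacy parameter. The only structure excluded is the local model. The lower bound allows any amount of interaction, while in our protocol each user reports once. The exponent $1/(2h)$ also governs $\ell_1$-constrained logistic regression. Disagreement thus turns out to be a resource. Three groups that each need $\sqrt d$ users on their own can together need only $d^{1/6}$, using four servers. With $O(\log\log d)$ servers, groups of this kind can learn from polylogarithmically many users, without a trusted party or a cryptographic assumption.
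\end{abstract}

\section{Introduction}
\IEEEPARstart{D}{istributed} machine learning (DML) lets several servers train one model on records contributed by many users. When the records are sensitive, the design depends on whom the users trust. Wang, Ishii, Du, Cheng and Chen \cite{wang} argued that the collecting server should not be assumed trustworthy, and that different users trust different servers. They built an ADMM-based framework for one such pattern of trust and bounded its generalization error. This leads to a general question: given the users' trust in the servers, how many users does the best private learning protocol need?

The standard benchmark for this question is selection, the task of finding a nearly best one among $d$ hypotheses or features. Three rates are familiar. With a trusted curator, the number of users grows as $\log d$ \cite{mt,klnrs}. Secure computation achieves the same when no two suspected coalitions together contain all the servers \cite{bgw,hm}. Noisy secure aggregation needs only one honest server, but takes $\sqrt d$ users \cite{cu,asi}. Local randomization needs no trust and takes about $d$ users \cite{ullman,dr}.

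These rates assume that all users hold the same belief. Consider instead four servers, run by two companies in two countries. One group of users worries about insiders, and assumes only that the two companies do not collude. Another worries about governments, and assumes only that the two countries do not collude. One could serve each group separately, or protect everybody against all four coalitions. Either way the rate is $\sqrt d$. We show that a joint protocol, giving each group the guarantee it asked for, needs only $d^{1/4}$ users, and that this is optimal.

The general case is harder for two reasons. A protocol can let the data of some groups decide what is disclosed about others, and this can be nested to several levels. Moreover, the coalitions named by different groups overlap arbitrarily, so no single division of the parties into two sides yields the right lower bound. We resolve both difficulties with one combinatorial recursion. Where it leaves a nonempty set, it describes a protocol, and where it does not, it describes an impossibility proof.

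We make three contributions.
\begin{enumerate}
\item We define the depth $h$ of a trust structure and design a two-phase selection protocol that needs $\widetilde O(1/\alpha^2+d^{1/(2h)}/(\alpha\epsilon))$ users per group.
\item We prove a matching lower bound for all interactive protocols. Hence the exponents of $d$ that occur outside the local model are exactly $\frac12,\frac14,\frac16,\ldots$ and $0$.
\item We transfer the result to classification and logistic regression, compute $h$ for natural structures, and give a problem on which two groups together need exponentially fewer users than either alone.
\end{enumerate}

Section~\ref{s:rel} reviews earlier work. Section~\ref{s:pre} sets up the problem and states the main theorem. The protocol is built in Section~\ref{s:des}, and Section~\ref{s:perf} proves its accuracy and optimality. Section~\ref{s:ev} treats concrete structures, and Section~\ref{s:con} concludes.

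\section{Related Works}\label{s:rel}
Differential privacy (DP) \cite{dmns} with several servers, at least one of them honest, was formulated by Steinke \cite{steinke}. He noted that computationally secure protocols recover the central model there. We require privacy against unbounded adversaries. In that setting, general secure computation is possible with an honest majority \cite{bgw}, and more generally under the covering condition of Hirt and Maurer \cite{hm}. Limits on two-party DP were found by McGregor et al.\ \cite{mcg}.

The closest results concern selection. Cheu and Ullman \cite{cu} proved an $\Omega(\sqrt d/(\alpha\epsilon))$ bound for pan-private and robust shuffle protocols. Cheu and Yan \cite{cy} proved lower bounds for non-interactive multi-server protocols. Recently, Asi et al.\ \cite{asi} showed that adaptive Gaussian aggregation also needs $\Omega(\sqrt d)$ users. They bypass this bound with a sparse vector primitive, to be implemented by trusted hardware or general secure computation. All these works use one trust assumption for everybody. Our bound agrees with $\sqrt d$ at depth one, and at larger depths our protocol goes below it using only secure sums and local multiplications.

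Heterogeneous trust has been studied in several forms. Damg{\aa}rd et al.\ \cite{ddfn} let each party in a secure computation have its own adversary structure. Ghazi et al.\ \cite{gkmw} bound the error of private summation when each user trusts its neighbors in a graph. Beimel et al.\ \cite{bknss} show that a small trusted curator and a locally private population can together solve tasks that neither solves alone. In our main case, no group accepts a curator, even one simulated by secure computation. We know of no earlier determination of the sample complexity of selection for general trust structures.

Our proofs borrow several ideas. Hiding a value behind a random multiple of another is a form of conditional disclosure \cite{gikm}. Paying in privacy only for rare outcomes is the principle of the sparse vector technique \cite{dnrrv} and of target charging \cite{cl}. Lemma~\ref{l:two} is a quantitative form of the classical impossibility of two-party private AND \cite{bgw,ck}. Changing one user at a time follows \cite{cu}, and Lemma~\ref{l:fisher} is in the spirit of the Fisher information bounds of \cite{bco}. The depth, the nested protocol and the matching hierarchy of hard instances are the new ingredients.

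\section{Preliminaries and Problem Statement}\label{s:pre}
\subsection{System Setting}
There is a set $\cS$ of $m$ servers, and there are $T$ groups of $n$ users each. Each user holds one record from a finite set. For $C\subseteq\cS$ we write $\bar C=\cS\setminus C$. For a set of groups $B\subseteq[T]$ we write $B+l=B\cup\{l\}$ and $B-l=B\setminus\{l\}$.

\textbf{Network model}. Any two parties have a private channel, and there is a public broadcast channel. Parties have independent private coins and follow the protocol. A protocol may run for any finite number of rounds, with discrete or real messages, and its output is broadcast. The \emph{view} of a set of parties consists of their records, their coins, the messages they receive and all broadcasts. We write $\TV$ for total variation distance.

\subsection{Learning Problem}
In \emph{selection}, all records are drawn independently from one unknown distribution on $\{-1,1\}^d$ with mean $\mu$. A protocol is \emph{$\alpha$-accurate} if, for every such distribution, its output $\hat s\in[d]$ satisfies $\mu_{\hat s}\geq\max_s\mu_s-\alpha$ with probability at least $2/3$. If coordinate $s$ records whether hypothesis $s$ labels the user's example correctly, this is the problem of nearly minimizing the generalization error over $d$ hypotheses.

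\subsection{Privacy-preserving Problem}
A \emph{trust structure} assigns to each group $l$ a nonempty family $\cA_l$ of subsets of $\cS$, closed under taking subsets. Group $l$ \emph{fears} the members of $\cA_l$. A \emph{split} of $l$ is a set $C$ such that $l$ fears both $C$ and $\bar C$.

\begin{definition}\label{d:priv}
A protocol is $(\epsilon,\delta)$-private if the following holds for every group $l$, every user $j$ of that group and every $C\in\cA_l$. Let $V$ be the view of $C$ together with all users other than $j$. For any two datasets $x,x'$ that differ only in the record of $j$, and any event $O$,
\[
\Pr\nolimits_x[V\in O]\leq e^\epsilon\Pr\nolimits_{x'}[V\in O]+\delta .
\]
\end{definition}

Privacy is required for all datasets; the common distribution matters only for accuracy. If every group fears $\cS$, we are in the local model. We assume throughout that some group does not fear $\cS$.

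\subsection{Trust Depth and Main Result}
Let $\cB$ be a family of subsets of $[T]$ that is closed under taking supersets.

\begin{definition}\label{d:core}
A triple $(l,C,B')$ with $C\in\cA_l$ and $l\notin B'\subseteq[T]$ is \emph{light} if
\[
\text{(a) } \bar C\in\cA_l \text{ and } B'\notin\cB,\qquad\text{or}\qquad \text{(b) } B'+l\notin\cB .
\]
For $H\subseteq\cS$ and $B\subseteq[T]$, the \emph{core} $K_H(B)$ is defined by induction on $|B|$. A group $l\in B$ is \emph{$H$-removable} from $B$ if $(l,C,K_{\bar C}(B-l))$ is light for some $C\supseteq H$. The set $B$ is \emph{$H$-stable} if it has no $H$-removable group. Finally, $K_H(B)$ is the union of the $H$-stable subsets of $B$.
\end{definition}

To interpret this, fix a coordinate and let $B$ be the set of groups whose data say that it is good. The family $\cB$ lists the patterns already known to be rare, so that disclosure at such coordinates is affordable. The core $K_H(B)$ is the part of $B$ whose agreement can be made known to $H$ without disclosure at the other patterns. The recursion arises because a mask against $C$ must come from $\bar C$, and can depend only on what $\bar C$ may know.

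Cores are monotone in $B$, and a light triple stays light when $B'$ shrinks. So a group that is removable from $B$ is removable from every subset containing it. It follows that
\begin{equation}\label{e:core}
K_H(B)\text{ is $H$-stable},\qquad K_H(B)=K_H(B-l)\ \text{ if $l$ is $H$-removable from $B$}.
\end{equation}

\begin{definition}
Let $\cB_0$ consist of all subsets of $[T]$. Let $\cB_{r+1}=\{B:K_\emptyset(B)\neq\emptyset\}$, where cores are computed with $\cB=\cB_r$. Put $h(B)=\sup\{r:B\in\cB_r\}$. The \emph{depth} of the trust structure is $h=h([T])$.
\end{definition}

No triple is light for $\cB_0$, so $\cB_1$ consists of the nonempty sets. Shrinking $\cB$ or enlarging the families $\cA_l$ creates more light triples. By induction on $|B|$, it can only shrink the cores. In particular, $\cB_0\supseteq\cB_1\supseteq\cB_2\supseteq\cdots$.

\begin{proposition}\label{p:basic}
(i) If some group has no split, then $h=\infty$. Otherwise $1\leq h\leq T$.
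(ii) Enlarging the families $\cA_l$ cannot increase $h$.
(iii) Deleting the groups that fear $\cS$ does not change $h$.
\end{proposition}
See Appendix~\ref{a:basic} for the proof. We can now state the main result, with the convention $d^{1/\infty}=1$.

\begin{theorem}\label{t:main}
Let $d\geq2$, $0<\alpha\leq1/4$, $0<\epsilon\leq1$ and $0<\delta\leq\epsilon^2/d$, and put $\Lambda=\ln(dmT/(\alpha\delta))$. For a trust structure of depth $h$, the least group size $n^\star$ that admits an $\alpha$-accurate $(\epsilon,\delta)$-private selection protocol satisfies
\begin{equation}\label{e:main}
c_1\left(\frac1{\alpha^2}+\frac{d^{1/(2h)}}{\alpha\epsilon}\right)\leq n^\star\leq c_2\left(\frac{\Lambda}{\alpha^2}+m\Lambda^{7/2}\,\frac{d^{1/(2h)}}{\alpha\epsilon}\right).
\end{equation}
Here $c_1>0$ depends only on $m$ and $T$, and $c_2$ is an absolute constant. The upper bound holds for every $\delta\in(0,1/2]$.
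\end{theorem}

\section{Privacy-Preserving Protocol Design}\label{s:des}
Groups that fear $\cS$ take no part in the protocol. By Proposition~\ref{p:basic}(iii), we may assume in this section that there are none. Arithmetic is in a large prime field $\F$. A nonempty set of servers \emph{holds} a value if its members have shares that sum to that value.

\subsection{Data Reporting in Phase 1}
Each user splits its record into $m$ uniformly random additive shares and sends one to each server. Users do nothing further.

The servers will move values by the following standard secure sum, which we call a \emph{transfer to $H$}. Each server starts with a field element, splits it into $m$ uniform shares and sends one to each server. Each server adds up what it received. If $H\neq\emptyset$, it splits this subtotal into uniform shares for the members of $H$, so that $H$ holds the total. If $H=\emptyset$, it broadcasts the subtotal.

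\begin{lemma}\label{l:transfer}
Let $C\neq\cS$. Given the whole execution so far, the view of $C$ during a transfer to $H$ has a law that depends only on the starting elements of $C$ and, if $H\subseteq C$, on the total.
\end{lemma}
See Appendix~\ref{a:transfer} for the proof. We say that a total is \emph{opened to $C$} if $H\subseteq C$.

\subsection{Masked Zero Test in Phase 2}
Suppose that $\cS$ holds values $z_1,\ldots,z_T$, and let $Z=\{l:z_l=0\}$. Given $\cB$, we want to announce whether $K_\emptyset(Z)\neq\emptyset$, while hiding each $z_l$ from the coalitions in $\cA_l$ whenever $Z\notin\cB$.

Consider first four servers in a $2\times2$ array, where group 1 fears each row and group 2 fears each column. Each row may hold $z_2$, and multiplies it by a private random coefficient. Each column does the same with $z_1$. The sum of the four products is announced. To a row, this sum is uniformly random unless $z_2=0$. To a column, it is uniformly random unless $z_1=0$. Yet everybody sees zero when $z_1=z_2=0$.

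The general \emph{zero test} has two steps.
\begin{enumerate}
\item For each $l$ and each $G\notin\cA_l$, transfer $z_l$ to $G$.
\item For each pair $(H,B)$ with $B$ nonempty and $H$-stable, in order of increasing $|B|$, transfer to $H$ the \emph{secret}
\begin{equation}\label{e:w}
w_{H,B}=\sum_{\emptyset\neq G\subseteq\cS}\ \sum_{v\in\mathcal V(G,B)}\rho_{G,v}\,v .
\end{equation}
\end{enumerate}
Here $\mathcal V(G,B)$ lists the values $z_l$ with $l\in B$ and $G\notin\cA_l$, and the secrets $w_{G,B'}$ with $B'\subsetneq B$. All of them are already held by $G$. Each $\rho_{G,v}$ is uniform in $\F$, drawn afresh for each $(H,B)$, and known only to the servers in $G$. They multiply their shares of $v$ by it locally.

\begin{lemma}\label{l:zero}
Let $\eta_0$ be the number of secrets divided by $|\F|$.

(i) If $B\subseteq Z$, then $w_{H,B}=0$. Except with probability $\eta_0$, all other secrets are nonzero.

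(ii) Let $C\in\cA_l$ and $Z\notin\cB$. The joint law of the coefficients known to $C$ and the values opened to $C$ is within total variation $\eta_0$ of a law that depends only on $(z_{l'})_{l'\neq l}$.
\end{lemma}
See Appendix~\ref{a:zero} for the proof.

\subsection{Staged Search in Phase 2}
The zero test is safe only if few coordinates have a pattern in $\cB$. The protocol checks this as it runs: each unsuccessful stage shows that the next, larger stage is affordable. Set
\[
k=\min\{h,\lceil\log_2d\rceil\},\quad M=d^{1/k},\quad J=\Big\lceil\log_2\frac4\alpha\Big\rceil,\quad L=\ln\frac{10J}\delta,\quad \epsilon_0=\frac{\epsilon}{12JL\sqrt{kM}} .
\]
For a threshold $\tau\in[-1,1]$, let $W\subset\F$ be the set of integers in $[\tau n,2n]$. The procedure $\mathrm{Search}(\tau)$ has stages $r=1,\ldots,k$. Stage $r$ consists of $\lceil M^rL\rceil$ independent \emph{trials}, each as follows.
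\begin{enumerate}
\item One server broadcasts a uniformly random coordinate $s$.
\item For each group $l$, each server adds up its shares of coordinate $s$ of that group's records. It also adds a fresh integer noise $u$, with probability proportional to $e^{-\epsilon_0|u|/2}$. Let $y_l$ be the noisy sum now held by $\cS$.
\item For each $c\in W^T$, the servers run the zero test on $z_l=y_l-c_l$, with $\cB=\cB_{r-1}$.
\end{enumerate}
A trial \emph{fires} if one of its broadcast secrets $w_{\emptyset,B}$ is zero. The search stops after the first stage in which a trial fires, and returns the coordinate of the first such trial. If no trial fires, it returns nothing.

The full protocol is a binary search. It starts with the interval $[-1,1]$ and an arbitrary candidate, and calls Search $J$ times, each time at the current midpoint. If a coordinate is returned, it becomes the candidate and the upper half is kept. Otherwise the lower half is kept. The last candidate is the output.

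We take $|\F|>10n$, and large enough that the errors $\eta_0$ of all zero tests in one search sum to at most $e^{-L}/4$.

Call $A=\{l:y_l\in W\}$ the \emph{high set} of a trial. Every zero set $Z$ in step 3 is contained in $A$, and one of them equals $A$. By Lemma~\ref{l:zero}(i),
\begin{equation}\label{e:fire}
\text{a trial of stage $r$ with $A\in\cB_r$ always fires.}
\end{equation}

\begin{theorem}\label{t:priv}
The protocol is $(\epsilon,\delta)$-private.
\end{theorem}
\begin{proof}
Fix a user $j$ of group $l$, a set $C\in\cA_l$ and a server $i\notin C$. The shares that $j$ sends to $C$ are uniform, and no total depends on the coins used for sharing. By Lemma~\ref{l:transfer}, the coalition's view can therefore be generated, without the record of $j$, from its \emph{reduced view}. This consists of the other records, the sampled coordinates, the noise and coefficients known to $C$, and the values opened to $C$. By composition, it suffices to show that the reduced view of one search is $(\epsilon/J,3e^{-L})$-DP.

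Define the \emph{summary} of a trial in stage $r$ as $(\omega,Y)$. Here $\omega$ consists of $s$ and all noise except that of server $i$ for group $l$. We set $Y=y_l$ if $A\in\cB_{r-1}$, and $Y=\bot$ otherwise. When $Y\neq\bot$, all inputs of the zero tests are known and the trial can be simulated exactly. When $Y=\bot$, no zero set lies in $\cB_{r-1}$, so Lemma~\ref{l:zero}(ii) applies. The reduced view can thus be simulated from the summaries, with total error at most $e^{-L}/4$.

Fix datasets $x,x'$ that differ at $j$. Let $p_r$ be the probability under $x$ that a trial has $A\in\cB_r$. Let $r^*$ be the least $r\in[k]$ with $p_r\geq M^{-r}$, or $k$ if there is none. By (\ref{e:fire}), under $x$ the search ends by stage $r^*$ except with probability $e^{-L}$. For $r\leq r^*$ we have $p_{r-1}\leq M^{-(r-1)}$, so
\begin{equation}\label{e:budget}
\sum_{r\leq r^*}\lceil M^rL\rceil\,p_{r-1}\leq2kML .
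\end{equation}

Let $\zeta$ be the likelihood ratio of one summary under $x'$ against $x$. The noise of server $i$ gives $e^{-\epsilon_0}\leq\zeta\leq e^{\epsilon_0}$. Given $\omega$, let $a$ and $a'$ be the probabilities of $Y\neq\bot$ under $x$ and $x'$. Then $|a-a'|\leq(e^{\epsilon_0}-1)\min\{a,1-a\}$. So the outcome $\bot$ contributes at most $(e^{\epsilon_0}-1)^2a$ to the conditional mean of $(\zeta-1)^2$, and so do all other outcomes together. Hence, in stage $r$,
\[
\E_x(\zeta-1)^2\leq6\epsilon_0^2\,p_{r-1}.
\]
Put $\beta=2JL/\epsilon\geq1$, so that $\beta\epsilon_0=1/(6\sqrt{kM})$. Since $\E_x\zeta=1$, Taylor's theorem gives
\[
\E_x\zeta^{-\beta}\leq1+\beta^2e^{3\beta\epsilon_0}\,\E_x(\zeta-1)^2\leq\exp(10\beta^2\epsilon_0^2\,p_{r-1}).
\]
Generate the summaries of all trials in stages $1,\ldots,r^*$, whether or not they are reached. They are independent. By (\ref{e:budget}) and Markov's inequality, their total privacy loss $-\sum\ln\zeta$ exceeds $\epsilon/J$ with probability at most $\exp(20L/36-2L)\leq e^{-L}$.

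The simulated view therefore satisfies the DP inequality with parameters $(\epsilon/J,2e^{-L})$. The simulation error adds at most $(1+e)e^{-L}/4\leq e^{-L}$.
\end{proof}

\section{Performance Analysis}\label{s:perf}
\subsection{Accuracy of the Protocol}
\begin{proof}[Proof of the upper bound in Theorem~\ref{t:main}]
If $n\geq128\ln(20dT)/\alpha^2$, Hoeffding's inequality shows that, with probability $0.9$, every group's average of every coordinate is within $\alpha/8$ of its mean. At most $2JkdLTm$ noise values are drawn. With probability $0.9$, all of them have size $O(\Lambda/\epsilon_0)$. We have $J,L,k=O(\Lambda)$ and $M\leq2d^{1/h}$. So for $n$ as on the right of (\ref{e:main}), the total noise in each $y_l$ is at most $\alpha n/8$. Then $|y_l/n-\mu_s|\leq\alpha/4$ in every trial.

Except with probability $\frac54Je^{-L}\leq0.1$, no secret vanishes by accident, and every search that reaches stage $k$ samples a best coordinate there. A firing trial then has $A\neq\emptyset$, so a returned coordinate has $\mu_s\geq\tau-\alpha/4$. If $\max_s\mu_s\geq\tau+\alpha/4$, a best coordinate has $A=[T]\in\cB_k$, so some coordinate is returned by (\ref{e:fire}).

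Hence the current interval $[a,b]$ always satisfies $\max_s\mu_s\leq b+\alpha/4$, and the candidate has mean at least $a-\alpha/4$. At the end, $b-a\leq\alpha/2$. The protocol is thus $\alpha$-accurate, and it is private by Theorem~\ref{t:priv}.
\end{proof}

\subsection{What a Coalition Can Notice}
We now consider arbitrary protocols. The next three lemmas do not use privacy.

\begin{lemma}\label{l:two}
Divide the parties into two sides $\cL$ and $\cR$ with independent inputs. Let the inputs of $\cL$ have one of two laws, indexed by $a\in\{0,1\}$, and likewise for $\cR$ with index $b$. Let $d_\cR(b)$ be the $\TV$ distance between the views of $\cR$ for $a=0$ and $a=1$. Define $d_\cL(a)$ symmetrically. Then
\[
d_\cR(1)\leq d_\cR(0)+d_\cL(0).
\]
\end{lemma}

\begin{lemma}\label{l:chain}
Divide the parties into $\cL$, users $1,\ldots,n$, and $\cR$, with all records independent. To \emph{switch} one of these $n$ users means to change the law of its record from $Q$ to $P$. Let $\Delta_V(j)$ be the $\TV$ change in the view of $V$ when only user $j$ is switched. Put $\cL_j=\cL\cup\{1,\ldots,j-1\}$ and $\cR_j=\cR\cup\{j+1,\ldots,n\}$. Then switching all $n$ users changes the view of $\cR$ by at most
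\[
\sum_{j=1}^n\big(\Delta_{\cL_j}(j)+\Delta_{\cR_j}(j)\big).
\]
\end{lemma}
Both are proved in Appendix~\ref{a:two}.

The following converse to Lemma~\ref{l:zero} explains why cores are the right notion. Suppose that the datasets of the groups are independent, and that each has a null law and an alternative law. In \emph{world $B$}, exactly the groups in $B$ use the alternative. For $D\subseteq[T]$, let $H[D]$ consist of the servers in $H$ and all users of groups outside $D$. Let $\gamma(l,C,B')$ be the $\TV$ distance between the views of $C[\{l\}]$ in worlds $B'$ and $B'+l$.

\begin{lemma}\label{l:core}
Let $\gamma$ be the sum of $\gamma(l,C,B')$ over all light triples. For all $H$ and $B$, with $D=B\setminus K_H(B)$, the views of $H[D]$ in worlds $B$ and $K_H(B)$ are within $\TV$ distance $(2^{|B|}-1)\gamma$.
\end{lemma}
\begin{proof}
We use induction on $|B|$. There is nothing to prove if $B$ is $H$-stable. Otherwise there are $l\in B$ and $C\supseteq H$ such that $(l,C,B')$ is light, where $B'=K_{\bar C}(B-l)$.

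Apply Lemma~\ref{l:two} with $\cR=C[\{l\}]$, so that $\cL$ consists of $\bar C$ and group $l$. Let $a$ indicate whether group $l$ uses its alternative. Let $b=0$ and $b=1$ put the other groups in worlds $B'$ and $B-l$, respectively. Then $d_\cR(0)\leq\gamma$. The induction hypothesis for $(\bar C,B-l)$ gives $d_\cL(0)\leq(2^{|B|-1}-1)\gamma$. So the views of $C[\{l\}]$ in worlds $B$ and $B-l$ are within $2^{|B|-1}\gamma$.

By (\ref{e:core}), $K_H(B)=K_H(B-l)$ and $l\in D$. Hence $H[D]$ is contained in both $C[\{l\}]$ and $H[D-l]$. The induction hypothesis for $(H,B-l)$ and the triangle inequality finish the proof.
\end{proof}

Privacy enters through two further lemmas, proved in Appendix~\ref{a:one}. In both, the protocol is $(\epsilon,\delta)$-private.

\begin{lemma}\label{l:one}
Let user $j$ of group $l$ have a record of law $Q$ with full support, independent of the other records. Consider a coalition made of a set in $\cA_l$ and users other than $j$. Let $f$ be the density of its view $v$, and let $f_x$ be the density given that $j$ has record $x$. Then
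\[
\frac{f_x(v)}{f(v)}=\cosh\epsilon+\phi_v(x)\sinh\epsilon+\varrho_v(x),
\]
where $|\phi_v(x)|\leq1$ and $\E_{v\sim f}|\varrho_v(x)|\leq2\delta$. Consequently, replacing $Q$ by any $P$ changes the view in $\TV$ by at most
\begin{equation}\label{e:one}
\tfrac12\sinh\epsilon\cdot\E_{v\sim f}\big|\E_P\phi_v-\E_Q\phi_v\big|+\delta\|P-Q\|_1 .
\end{equation}
\end{lemma}

\begin{lemma}\label{l:fisher}
Let $\epsilon\leq1$ and $\delta\leq\epsilon^2/d$. Let the users of group $l$ draw independent records from the product distribution with mean $\mu\in[-\frac12,\frac12]^d$. Let the other records be independent of these, with a fixed law. For $C\in\cA_l$, let $\psi(\mu)\in L^2$ be the square root of the density of the view of $C[\{l\}]$. Then
\[
\sum_{s=1}^d\|\partial_s\psi(\mu)\|^2\leq5n^2\epsilon^2 .
\]
\end{lemma}
We will combine this with the standard inequality $\TV(f,g)\leq\|\sqrt f-\sqrt g\|$.

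\subsection{Lower Bound for All Protocols}
Let $P_s$ be the product distribution on $\{-1,1\}^d$ with mean $\theta$ at coordinate $s$ and mean zero elsewhere.

\begin{theorem}\label{t:low}
Let $d\geq2$, $0<\theta\leq1/2$, $\epsilon\leq1$ and $\delta\leq\epsilon^2/d$. Suppose that, for every $s$, an $(\epsilon,\delta)$-private protocol outputs $s$ with probability at least $2/3$ when all records are drawn from $P_s$. Then $n\geq c\,d^{1/(2h)}/(\theta\epsilon)$, where $c>0$ depends only on $m$ and $T$.
\end{theorem}

We hide the good coordinate among decoys, which look good only to some of the groups. The decoys come in levels, and each level conceals the next, rarer one. Such data are not identically distributed across groups, but the protocol must still be private on them.

Assume for now that $h<\infty$ and that $d$ is large in terms of $m$ and $T$. In this subsection, put $M=d^{1/h}$, which is at least $d^{1/T}$.

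\textbf{Labels}. There is a \emph{plain} label $B$, of level $h(B)$, for every $B$ with $h(B)<h$. The plain label $[T]$, of level $h$, is the \emph{target}. There is also a \emph{mixed} label $(B,l)$, of level $h(B+l)$, whenever $l\notin B$ and $h(B+l)<h$. Coordinates receive independent labels. Each label of level $r\geq1$ has probability $M^{-r}$. The only label of level zero is $\emptyset$, and it takes the remaining probability. As $d$ is large, this is at least $1/2$, and $M\geq4$.

\textbf{Data}. For each mixed label $\lambda$, draw $\kappa_\lambda$ uniformly from $[\frac12,1]$. At a coordinate labeled $B$ or $(B,l)$, the groups in $B$ are \emph{active}. At a coordinate labeled $\lambda=(B,l)$, group $l$ is also active, independently with probability $\kappa_\lambda$. The mean of a group at a coordinate is zero if the group is inactive there. Otherwise it is drawn independently from the law $\nu$ that is uniform on $[-\theta,\theta]$ with probability $\frac12$, and equals each of $\pm\theta$ with probability $\frac14$. Users draw independent records from the product distribution with their group's means.

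A \emph{piece} is the set of coordinates with a given label of positive level and a given set of active groups. Thus a plain label has one piece and a mixed label has two. Turning a piece \emph{off} sets all means on it to zero and keeps the labels.

\begin{lemma}\label{l:off}
Fix which pieces are on, and suppose that all pieces of level below $r$ are on. Turning off one piece of level $r$ changes the joint law of the labels and the output by at most $c_3(n\epsilon\theta/\sqrt M+1/M)$ in $\TV$, where $c_3$ depends only on $m$ and $T$.
\end{lemma}
\begin{proof}
Let $I$ be the piece and $B$ its set of active groups. Use $\cB=\cB_r$. Since $h(B)\leq r$, we have $K_\emptyset(B)=\emptyset$.

Let $\cG$ record all labels. If $I$ comes from a mixed label $\lambda$, let $\cG$ also record $\kappa_\lambda$ and the two pieces of $\lambda$. In world $B'$, let exactly the groups in $B'$ be active on $I$. Given $\cG$, the datasets of the groups are independent, because each remaining $\kappa_\lambda$ affects only one group. By Lemma~\ref{l:core}, the output laws in worlds $B$ and $\emptyset$, given $\cG$, differ by at most $2^T\gamma$. There are at most $T2^{m+T}$ light triples, so it suffices to bound $\E\gamma(l,C,B')$ for one of them.

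Let $I'$ be the set of coordinates labeled $B'$ in case (a) of Definition~\ref{d:core}, and labeled $(B',l)$ in case (b). This label has level below $r$. So it is on, and it has probability at least $M^{-(r-1)}/2$. Put $U=I\cup I'$ and $\xi_s=\mathbf 1[s\in I]$ for $s\in U$.

Let $\cF$ be obtained from $\cG$ by forgetting how $U$ divides into $I$ and $I'$, and by adding all means except those of group $l$ on $U$. In worlds $B'$ and $B'+l$, the groups other than $l$ treat $I$ and $I'$ alike. Hence, given $\cF$, the $\xi_s$ are independent Bernoulli variables with a common parameter $p\leq2/M\leq1/2$. The pair $(\cF,\xi)$ determines $\cG$ and has the same law in both worlds. By convexity of $\TV$, it suffices to bound the expected distance between the views given $(\cF,\xi)$. Fix $\cF$.

\emph{Case (a).} In world $B'$, group $l$ has mean zero on $U$. So all means are fixed by $\cF$. Let $Q$ be the law of a record of group $l$ in that world. In world $B'+l$ the law becomes
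\[
P(x)=Q(x)\prod_{s\in U}(1+\eta_sx_s),
\]
where $\eta_s$ is $\xi_s$ times a draw from $\nu$. The $\eta_s$ are independent and symmetric, with $\E\eta_s^2\leq p\theta^2$ and $\E|\eta_s|\leq p\theta$.

Condition also on $\eta$, and apply Lemma~\ref{l:chain} with $\cL=\bar C$ and $\cR=C[\{l\}]$. Group $l$ fears both $C$ and $\bar C$, so (\ref{e:one}) applies to each of the $2n$ terms. The functions $\phi_v$ and the law of $v$ there do not depend on $\eta$. The monomials $x^F=\prod_{s\in F}x_s$, for $F\subseteq U$, are orthonormal under $Q$. So for $|\phi|\leq1$,
\[
\E_\eta(\E_P\phi-\E_Q\phi)^2\leq\sum_{\emptyset\neq F\subseteq U}(p\theta^2)^{|F|}\big(\E_Q[\phi\,x^F]\big)^2\leq p\theta^2 .
\]
Also $\E\|P-Q\|_1\leq\sum_s\E|\eta_s|\leq dp\theta$. The expected distance is therefore at most
\[
n\theta\sqrt p\,\sinh\epsilon+2n\delta dp\theta\leq4n\epsilon\theta\sqrt p .
\]

\emph{Case (b).} Write $\kappa=\kappa_{(B',l)}$, which is independent of $(\cF,\xi)$. Index the worlds $B'$ and $B'+l$ by $b=0$ and $b=1$. Let $V_b(\xi)$ be the law of the view of $C[\{l\}]$ given $\xi$, and let $\bar V_b=\E_\xi V_b(\xi)$.

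After averaging over $\xi$, and given $\kappa$, group $l$ is active at the coordinates of $U$ independently with probability $\kappa(1-p)+bp$. For $b=0,1$, this probability is uniform on two intervals of length $(1-p)/2$ that are shifted by $p$. Hence $\TV(\bar V_0,\bar V_1)\leq4p$.

It remains to compare $V_b(\xi)$ with $\bar V_b$. Fix $\kappa$. For each $s\in U$, draw in advance the mean of group $l$ for each of the two values of $\xi_s$. Let $\eta(\xi)$ be the resulting mean vector on $U$, and regard the map $\psi$ of Lemma~\ref{l:fisher} as a function of this vector. Let $\xi'$ be an independent copy of $\xi$.

Resampling $\xi_s$ changes $\eta$ with probability at most $2p$, and only at coordinate $s$, within $[-\theta,\theta]$. The Efron--Stein and Cauchy--Schwarz inequalities give
\[
\E\|\psi(\eta(\xi))-\psi(\eta(\xi'))\|^2\leq\sum_{s\in U}4p\theta\int_{-\theta}^{\theta}\E\|\partial_s\psi(\eta^{s\to t})\|^2\,dt,
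\]
where $\eta^{s\to t}$ is $\eta(\xi)$ with coordinate $s$ set to $t$. The coordinates of $\eta(\xi)$ are independent, and each is active with probability at least $1/4$. So the law of each dominates $1/(16\theta)$ times Lebesgue measure on $[-\theta,\theta]$. By Lemma~\ref{l:fisher}, the right side is at most
\[
64p\theta^2\,\E\sum_{s\in U}\|\partial_s\psi(\eta(\xi))\|^2\leq320\,p\theta^2n^2\epsilon^2 .
\]
By convexity of $\TV$, we get $\E\,\TV(V_b(\xi),\bar V_b)\leq18n\epsilon\theta\sqrt p$. Thus $\E\,\TV(V_0(\xi),V_1(\xi))\leq36n\epsilon\theta\sqrt p+4p$.

In both cases, the bound $p\leq2/M$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:low}]
First let $h<\infty$ and $d$ be large. Let $O$ be the event that the output coordinate carries the target label, which each coordinate does with probability $1/d$.

Suppose that only the target piece is on. With probability at least $4^{-T}/e$, there is exactly one target coordinate $s$, and all groups have mean $\theta$ there. All records then have law $P_s$. So $\Pr[O]\geq\frac23\cdot4^{-T}/e$.

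Now turn on the other pieces one at a time, in order of increasing level, and then turn off the target. Lemma~\ref{l:off} applies to every step, and there are at most $(T+1)2^{T+1}$ steps. At the end, the labels $[T]$ and $\emptyset$ have the same effect on the data, so $\Pr[O]\leq2/d$. Therefore
\[
\frac{2\cdot4^{-T}}{3e}\leq\frac2d+(T+1)2^{T+1}c_3\left(\frac{n\epsilon\theta}{\sqrt M}+\frac1M\right).
\]
For large $d$, this forces $n\geq c\sqrt M/(\theta\epsilon)$.

If $h=\infty$, or if $d$ is bounded in terms of $m$ and $T$, we need only $n\geq c/(\theta\epsilon)$. Pass from $P_1$ to $P_2$ by changing one mean of one group at a time. By Lemma~\ref{l:fisher} with $C=\emptyset$, the output law changes by at most $2T\sqrt5\,n\epsilon\theta$. It must change by at least $1/3$.
\end{proof}

Taking $\theta=2\alpha$ gives the second term on the left of (\ref{e:main}). The first term holds without privacy: $P_1$ and $P_2$ have relative entropy $O(\alpha^2)$, so Pinsker's inequality requires $Tn=\Omega(1/\alpha^2)$. This completes the proof of Theorem~\ref{t:main}.

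\subsection{Generalization Error and Discussions}
The same exponent governs the excess generalization error, which is the measure of performance in \cite{wang}.

\begin{corollary}\label{c:learn}
Fix a trust structure of depth $h$, and let $\alpha\leq1/40$. Consider private learners that reach excess error $\alpha$ with probability $2/3$, and may output any predictor.

(i) For binary classification over the hardest class of $d$ hypotheses, the required group size obeys (\ref{e:main}), with different constants.

(ii) Consider logistic regression with features in $\{-1,1\}^d$ and weights in the unit $\ell_1$ ball. For fixed $\alpha$ and $\epsilon$, and $\delta=d^{-a}$ with fixed $a>1$, the required group size is $d^{1/(2h)+o(1)}$.
\end{corollary}
See Appendix~\ref{a:learn} for the proof.

A single group with a split has depth one. So does a population in which everybody is protected against the same split. Thus, when every group has a split, both usual ways of handling heterogeneous trust need order $\sqrt d$ users, and both are polynomially suboptimal as soon as $h\geq2$.

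The improvement relies on the groups sampling from a common population. A good coordinate is then good for all of them, so each group can direct the privacy budget of the others toward it.

\section{Evaluation on Concrete Trust Structures}\label{s:ev}
A group has \emph{two-camp trust} if it divides $\cS$ into two nonempty camps and fears exactly the subsets of each camp. Two such groups \emph{cross} if each camp of one meets each camp of the other.

\begin{proposition}\label{p:camp}
(i) If all groups have two-camp trust, then $h$ is the largest number of pairwise crossing groups.

(ii) Suppose that each group $l$ chooses a committee $\cS_l\subseteq\cS$ and an integer $t_l$ with $|\cS_l|/2\leq t_l<|\cS_l|$, and fears the sets with at most $t_l$ committee members. Then $h=1$.
\end{proposition}
See Appendix~\ref{a:camp} for the proof. Part (ii) shows that disagreement does not always help.

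Any two different divisions of $\cS$ into equal halves cross. So an even number $m$ of servers supports every depth up to $\frac12\binom m{m/2}$, and all exponents $1/(2h)$ occur. With $m=O(\log\log d)$ we can take $T=h=\lceil\log_2d\rceil$. The upper bound in (\ref{e:main}) is then polylogarithmic in $d$, although every group has a split. Table~\ref{tab} lists some examples.

\begin{table}[h]
\centering
\caption{Group size for selection, up to logarithmic factors, at fixed $\alpha$ and $\epsilon$}\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcc}
\hline
Trust structure & Depth & Users\\
\hline
Any committees, each with threshold at least one half & 1 & $d^{1/2}$\\
Four servers, two groups with different equal halves & 2 & $d^{1/4}$\\
Four servers, three groups with different equal halves & 3 & $d^{1/6}$\\
Six servers, ten groups with different equal halves & 10 & $d^{1/20}$\\
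Some group has no split & $\infty$ & $1$\\
\hline
\end{tabular}
\end{table}

For a fixed structure in which every group has a split, the gain on general selection is polynomial. On structured problems it can be exponential.

\begin{proposition}\label{p:line}
Let $q\geq11$ be prime and $\epsilon\leq1$. Each record is a uniform point on an unknown non-vertical line in $\F_q^2$, and the line must be found with probability $2/3$. A single group with a split needs $\Omega(\sqrt q/\epsilon)$ users whenever $\delta\leq\epsilon/\sqrt q$. Two crossing groups on four servers need only $O(\log q/\epsilon)$ users, even with $\delta=0$.
\end{proposition}
See Appendix~\ref{a:line} for the proof.

\section{Conclusion}\label{s:con}
We have determined, up to logarithmic factors, the number of users needed for private selection under every fixed heterogeneous trust structure outside the local model. One integer, the depth, fixes the exponent. Between secure aggregation and a trusted curator there are infinitely many rates, and the intermediate ones arise only when users disagree about the servers.

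Several questions remain. Our lower bound has a constant that decays exponentially in $m$ and $T$. Our protocol enumerates $n^{O(T)}$ tuples, so it runs in polynomial time only for a fixed structure. It also assumes that the servers follow their instructions. Removing these limitations, and treating groups of very different sizes or privacy levels, are natural next steps.

\appendix
\subsection{Proof of Proposition~\ref{p:basic}}\label{a:basic}
(i) Suppose that $l$ has no split and $\{l\}\in\cB_r$. Then no triple $(l,C,\emptyset)$ is light, so $\{l\}\in\cB_{r+1}$. Hence $h=\infty$.

Suppose instead that every group has a split. We show by induction that all sets in $\cB_r$ have size at least $r$. Let $B\in\cB_{r+1}$, let $l\in K=K_\emptyset(B)$, and let $C$ be a split of $l$. Since $K$ is stable, $K_{\bar C}(K-l)\in\cB_r$. So $|K|\geq r+1$.

(ii) This follows by induction on $r$ from the monotonicity noted before the proposition.

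(iii) Let $l$ fear $\cS$, let $r\geq1$, and suppose that $l\in B$ and $B-l\notin\cB_{r+1}$. With $\cB=\cB_r$ we have $K_\emptyset(B-l)=\emptyset$. The triple $(l,\cS,\emptyset)$ is light by (a), so $l$ is $\emptyset$-removable from $B$. By (\ref{e:core}), $B\notin\cB_{r+1}$. Hence $h(B)=h(B-l)$ whenever $B-l\neq\emptyset$. Finally, $h(B-l)$ depends only on the groups in $B-l$. \qed

\subsection{Proof of Lemma~\ref{l:transfer}}\label{a:transfer}
In the first step, each server outside $C$ keeps one share, so the shares it sends to $C$ are uniform and independent. Given these and the shares sent by $C$, the subtotals of the servers outside $C$ are uniform subject to their sum. That sum is the total minus the subtotals of $C$. If $H\subseteq C$, the second step can therefore be generated from the total. If $H\not\subseteq C$, then $C$ misses a share of each of these subtotals and again receives only independent uniform elements. \qed

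\subsection{Proof of Lemma~\ref{l:zero}}\label{a:zero}
(i) The first claim follows from (\ref{e:w}) by induction on $|B|$. If $z_l\neq0$ for some $l\in B$, then (\ref{e:w}) contains the term $\rho_{\cS,z_l}z_l$. So $w_{H,B}$ is uniform, and a union bound applies.

(ii) Put $G=\bar C$. The value $z_l$ is never opened to $C$, because every subset of $C$ lies in $\cA_l$. First reveal all coefficients used for secrets with $l\notin B$, and all coefficients belonging to sets other than $G$. These include every coefficient known to $C$. Together with $(z_{l'})_{l'\neq l}$, they determine all opened values except the secrets $w_{H,B}$ with $l\in B$.

Now reveal the remaining coefficients, secret by secret, in order. Consider $w_{H,B}$ with $l\in B$ and $H\subseteq C$, and put $B'=K_G(B-l)$. Since $B$ is $H$-stable, $(l,C,B')$ is not light. So $B'+l\in\cB$, and moreover $B'\in\cB$ if $G\in\cA_l$. As $Z\notin\cB$, one of two things holds.
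\begin{itemize}
\item $B'\not\subseteq Z$. Then $B'$ is nonempty and $G$-stable, so $w_{G,B'}\in\mathcal V(G,B)$. This secret is nonzero unless it vanished by accident.
\item $G\notin\cA_l$ and $z_l\neq0$. Then $z_l\in\mathcal V(G,B)$.
\end{itemize}
Unless an earlier secret vanished by accident, (\ref{e:w}) thus contains a nonzero value times a coefficient not yet revealed. So $w_{H,B}$ is uniform given everything before it. By (i), replacing these opened secrets by independent uniform elements changes the joint law by at most $\eta_0$. \qed

\subsection{Proofs of Lemmas~\ref{l:two} and \ref{l:chain}}\label{a:two}
For Lemma~\ref{l:two}, let $u$ and $v$ be the inputs and coins of $\cL$ and $\cR$. Let $\pi$ be the sequence of messages between the sides, including broadcasts. Work under the reference law in which $a$ and $b$ are independent fair bits. Each message is a function of the earlier ones and of one of $u,v$. By induction on the messages, $u$ and $v$ are independent given $\pi$.

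Let $F_a(u)$ and $G_b(v)$ be the densities of the respective laws against the reference law. Put $f_a=\E[F_a\mid\pi]$ and $g_b=\E[G_b\mid\pi]$. Under $(a,b)$, the view $(v,\pi)$ of $\cR$ has density $f_aG_b$, and the view of $\cL$ has density $F_ag_b$. Hence
\[
d_\cR(b)=\E[(f_0-f_1)_+\,g_b],\qquad d_\cL(0)=\E[f_0\,(g_1-g_0)_+].
\]
The claim follows from $(f_0-f_1)_+(g_1-g_0)\leq f_0(g_1-g_0)_+$.

For Lemma~\ref{l:chain}, let $D_j$ be the change in the view of $\cR_j$ when users $1,\ldots,j$ are switched, with $D_0=0$. Apply Lemma~\ref{l:two} to the complementary sides $\cL_j$ and $\cR_{j-1}$. Let $a$ switch users $1,\ldots,j-1$, and let $b$ switch user $j$. This gives $d_\cR(1)\leq D_{j-1}+\Delta_{\cL_j}(j)$. Since $\cR_j\subseteq\cR_{j-1}$, the triangle inequality gives $D_j\leq d_\cR(1)+\Delta_{\cR_j}(j)$. Now sum over $j$. \qed

\subsection{Proofs of Lemmas~\ref{l:one} and \ref{l:fisher}}\label{a:one}
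For Lemma~\ref{l:one}, averaging the inequality of Definition~\ref{d:priv} gives $\int(f_x-e^\epsilon f)_+\leq\delta$ and $\int(f-e^\epsilon f_x)_+\leq\delta$. Clip $f_x/f$ to $[e^{-\epsilon},e^\epsilon]$. The clipped ratio has the form $\cosh\epsilon+\phi_v(x)\sinh\epsilon$ with $|\phi_v|\leq1$. The remainder has mean absolute value at most $2\delta$. To obtain (\ref{e:one}), substitute into $\frac12\E_{v\sim f}|\sum_x(P-Q)(x)f_x(v)/f(v)|$.

For Lemma~\ref{l:fisher}, the density of the view is a finite mixture whose weights are positive polynomials in $\mu$. So $\psi$ is continuously differentiable. Let $\chi_s(x)=(x_s-\mu_s)/\sqrt{1-\mu_s^2}$. These functions are orthonormal and have mean zero under the record law $Q$, and the vector $\chi(x)$ has norm at most $\sqrt{3d}$.

Let $b_j(v)$ be the conditional mean of $\chi$ at the record of user $j$, given the view $v$. The score of the view with respect to $\mu_s$ is $\sum_jb_{j,s}(v)/\sqrt{1-\mu_s^2}$. Therefore
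\[
\sum_s\|\partial_s\psi\|^2\leq\frac14\cdot\frac43\,\E\Big\|\sum_jb_j\Big\|^2\leq\frac n3\sum_j\E\|b_j\|^2 .
\]
By Lemma~\ref{l:one}, $b_j=b'+b''$, where $b'=\E_Q[\chi\phi_v]\sinh\epsilon$ and $b''=\E_Q[\chi\varrho_v]$. Bessel's inequality gives $\|b'\|\leq\sinh\epsilon$, and we have $\E\|b''\|\leq2\delta\sqrt{3d}$. Both $b_j$ and $b'$ have norm at most $\sqrt{3d}$. Hence
\[
\E\|b_j\|^2=\E\|b'\|^2+\E\langle b'',b_j+b'\rangle\leq\sinh^2\epsilon+12d\delta\leq14\epsilon^2 ,
\]
and the claim follows. \qed

\subsection{Proof of Corollary~\ref{c:learn}}\label{a:learn}
The upper bound in (i) is selection itself. For (ii), use the Frank--Wolfe method \cite{jaggi} with step sizes $\sigma_t=2/(t+2)$ and fresh users in each step. A step must select one of the $2d$ signed coordinates of the population gradient. Each user's gradient lies in $[-1,1]^d$ and can be rounded without bias to $\pm1$ values.

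If selections have error at most $\alpha/2$, the excess risk $g_t$ satisfies $g_{t+1}\leq(1-\sigma_t)g_t+\sigma_t\alpha/2+\sigma_t^2/2$. So $g_t\leq\alpha/2+2/(t+2)$ for $t\geq1$, and $O(1/\alpha)$ steps suffice. To make all steps succeed, repeat each selection $O(\log(1/\alpha))$ times at accuracy $\alpha/4$, and compare the candidates by randomized response on further users. The number of these further users does not depend on $d$.

For the lower bounds, a user with record $u\sim P_s$ draws a fair sign $y$ and forms the example $(x,y)$ with $x=yu$. Then $x$ is uniform and $\E[y\mid x]=\theta x_s$. We show that a good predictor determines $s$, so that Theorem~\ref{t:low} applies.

For (i), take the hypotheses $x\mapsto x_s$ and $\theta=8\alpha$. A predictor with expected output $g(x)$ has excess error $\theta(1-\E[g(x)x_s])/2$. If this is at most $\alpha$, then $\E[g(x)x_s]\geq3/4$. By Bessel's inequality, this holds for at most one $s$.

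For (ii), take $\theta=\tanh(1/2)$, so that the $s$th unit vector is the Bayes optimal weight. By Pinsker's inequality, a predictor that assigns conditional mean $g(x)$ to $y$ has excess logistic loss at least $\E(g(x)-\theta x_s)^2/2$. If this is at most $1/40$, then $g$ is within $L^2$ distance $\theta/2$ of $\theta x_s$. This also holds for at most one $s$. \qed

\subsection{Proof of Proposition~\ref{p:camp}}\label{a:camp}
(i) Let $\omega(B)$ be the largest number of pairwise crossing groups in $B$. We show that $\cB_r=\{B:\omega(B)\geq r\}$. This is true for $r=1$. Assume it for $r$, and compute cores with $\cB_r$.

Let $B$ consist of $r+1$ pairwise crossing groups, and let $l\in B$ and $C\in\cA_l$. The set $\bar C$ contains a camp of $l$, so no other group of $B$ fears a superset of $\bar C$. Hence $K_{\bar C}(B-l)=B-l\in\cB_r$. So $B$ is $\emptyset$-stable, and $B\in\cB_{r+1}$.

Conversely, let $\omega(B)\leq r$. We claim that, for every $H$, no group of $K=K_H(B)$ fears $H$. We use induction on $|B|$. If the claim fails, consider the camps that contain $H$ and belong to groups of $K$. Let $C$ be a maximal one, belonging to group $l$.

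Take any $l'\in K_{\bar C}(K-l)$. By induction, $l'$ does not fear $\bar C$, so $\bar C$ meets both camps of $l'$. If $C$ lay inside one of them, that camp would be strictly larger than $C$. So $C$ also meets both, and $l'$ crosses $l$. It follows that $\omega(K_{\bar C}(K-l))\leq r-1$. Then $l$ is $H$-removable from $K$, contrary to (\ref{e:core}). This proves the claim. Every group fears $\emptyset$, so $K_\emptyset(B)=\emptyset$.

(ii) Order the servers. For each $l$, the shortest prefix with $t_l$ members of $\cS_l$ is a split of $l$ with both sides nonempty. Divisions given by prefixes never cross. Now apply (i) and Proposition~\ref{p:basic}(ii). \qed

\subsection{Proof of Proposition~\ref{p:line}}\label{a:line}
Let $Q$ be uniform on $\F_q^2$, and let $P_g$ be uniform on the graph of an affine function $g$. The values of a random $g$ are uniform and pairwise independent. So $\E_g(\E_{P_g}\phi-\E_Q\phi)^2\leq1/q$ whenever $|\phi|\leq1$. Apply Lemma~\ref{l:chain}, with $\cL$ and $\cR$ the two sides of the split, together with (\ref{e:one}). The average success probability is at most $q^{-2}+n\sinh\epsilon/\sqrt q+4n\delta$, which gives the lower bound.

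For the upper bound, arrange the servers so that group 1 fears the rows and group 2 fears the columns. Each user of group 1 splits the indicator vector of its record into two uniform shares over a large field. It sends one share to both servers of the first row, and the other to both servers of the second. Users of group 2 do the same with columns.

For each line $g$, let $N_g$ count the pairs of users, one from each group, whose records are distinct points of $g$. This is bilinear in the two histograms. So it is a sum of four terms, each known to one server. Changing one record changes the vector $(N_g)$ by at most $2n$ in $\ell_1$ norm. Each server adds discrete Laplace noise of scale $2n/\epsilon$ to its terms, and the totals are broadcast by transfers. A feared coalition sees at most one share of the protected record, so Lemma~\ref{l:transfer} gives $(\epsilon,0)$-privacy.

The true line has $N_g\geq n^2/2$ with probability at least $1-2/q$, and every other line has $N_g=0$. With probability $0.9$, all noise is $O(n\log q/\epsilon)$. So the largest noisy count identifies the line for some $n=O(\log q/\epsilon)$. \qed

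\end{document}
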